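# Learning Ensembles of Low-Entropy Conditional Probability Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees instances together with their conditional label distributions, and must compete in total variation with every mixture of estimators from a base class. We ask when it can do so with a sample size that depends on neither the number of labels nor the size of the mixture. For base classes of bounded entropy and finite fat-shattering dimension, we give a necessary and sufficient condition, which we call *anchoring*: among sufficiently many instances, the label at one must partly predict the label at another.

For base classes of classifiers with finite graph dimension, we deduce that weak learnability implies strong learnability. If the mixtures can be learned to some error below 1 from slightly inexact distributions, then they can be learned agnostically to every accuracy, with a polynomial increase in sample size. For arbitrary classes of classifiers, we show that the mixtures are learnable from sufficiently accurate distributions exactly when they contain no large approximate cubes. Our results concern sample size, and the algorithms are not computationally efficient.

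## Introduction

Gutfreund et al. (2014) studied a model in which each training instance $x$ comes with the whole conditional distribution $p^x$ of its label. This is also the information available when an ensemble is distilled from its outputs (Hinton, Vinyals, and Dean 2015). Their boosting algorithm returns a convex combination of base estimators, and their analysis raises two questions.

The first concerns the number $k$ of labels. Their general accuracy bounds are independent of the size of the ensemble but polynomial in $k$. They remove $k$ under Lipschitz or flatness assumptions, and identify sharply peaked estimators as the case where their argument breaks down. That case includes ordinary classifiers. For which such base classes can ensembles be learned independently of $k$?

The second concerns accuracy. They observe that averaging the outputs of an oracle with error $\eta$ need not reduce the error below $\eta$. Is there a setting in which weak learnability of conditional probabilities implies strong learnability?

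Both answers come from one observation. A mixture of classifiers is a random classifier, and each training example reveals the law of its label at a single instance. The learner never sees how the labels at two instances are coupled. So it matters how much *one* label says about the others.

**Main results** Roughly, a base class is $(m,K)$-anchored if, for every random hypothesis and any $m+1$ instances, some label at one instance gives conditional probability at least $1/K$ to some label at another.

- *A characterization* (Theorem 6). Suppose the base estimators have bounded entropy and finite fat-shattering dimension at every scale. Their convex hull is agnostically learnable if and only if they are anchored at every probability level. The label set may be infinite.

- *Weak implies strong* (Theorem 8). Let the base class consist of classifiers and have graph dimension $d$. Suppose $n_0$ examples, with distributions accurate to within $\delta>0$, suffice to learn its convex hull to error $1-\beta$. Then $\tilde O\big(d\,\frac{n_0}{\beta}(\frac{n_0}{\beta}+\log\frac1\delta)/\epsilon^2\big)$ examples suffice for agnostic excess risk $\epsilon$.

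- *Rates* (Corollary 5 and Theorem 9). For $(m,K)$-anchored classifiers of graph dimension $d$, the sample complexity is $\tilde O(dm(m+\log K)/\epsilon^2)$. When $K\ge2^m$, this is optimal in the worst case up to logarithmic factors. With $k$ labels and no anchoring assumption, the worst case is $\tilde\Theta(d\log k/\epsilon^2)$.

- *Arbitrary classifiers* (Theorem 10). With no assumption on the class of classifiers, approximate cubes are the only obstruction to learning its convex hull from sufficiently accurate distributions.

For example, ensembles of bounded-size trees, with splits from a VC class, are learnable however many trees and labels there are. The integer lines $x\mapsto u+vx$ have graph dimension 2, yet their mixtures have minimax excess risk 1 at every sample size. Thus a dimension-free guarantee can be impossible for every algorithm, even over a very simple base class.

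Theorem 8 assumes a weak learner for the whole convex hull and uses the structure that its existence forces. It is not an oracle reduction, so it is consistent with the observation of Gutfreund et al.

**Related work** For binary classification, weak and strong learnability are equivalent (Schapire 1990), and margin bounds for convex hulls do not depend on the size of the ensemble (Schapire et al. 1998). For $\ell_1$ losses, vector contraction (Maurer 2016) introduces polynomial factors in $k$. Exponentiated gradient (Kivinen and Warmuth 1997) together with Sauer's lemma gives $\tilde O(d\log k/\epsilon^2)$ for mixtures of classifiers. That special case of our upper bound is therefore standard. The question here is when the remaining dependence on $k$ can be removed.

Qian and Ge (2026) boost vector-valued predictors by geometric medians, with an error factor for total variation that grows with $k$. Zhao and Zhu (2023) find minimax rates for learning from soft labels over finite domains, and Boix-Adserà (2024) develops a PAC theory of distillation. We know of no earlier characterization of learnability for convex hulls in this model. Mixtures of lines are the random coefficient regressions of Beran and Hall (1992). Anchoring can be viewed as a combinatorial weakening of the invertibility assumption of Matzkin (2003).

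With hard labels, learnability is characterized by the DS dimension (Daniely and Shalev-Shwartz 2014; Brukhim et al. 2022; see Pabbaraju 2026 for optimal rates). Brukhim et al. also showed that cubes do not characterize it, in contrast with Theorem 10. From that literature we borrow peeling and the idea of first confining labels to lists. Lemma 7 is a form of the leftover hash argument (Impagliazzo, Levin, and Luby 1989). The martingale step in Theorem 10 follows the pinning method of Montanari (2008) and Raghavendra and Tan (2012).

## Preliminaries

The instance set $\mathcal X$ and the label set $\mathcal Y$ are countable, and $\Delta$ is the set of distributions on $\mathcal Y$. For $p,q\in\Delta$, the total variation distance is $\|p-q\|=\sum_y(p(y)-q(y))_+$. The total mass of a nonnegative vector $z$ is $|z|$.

An *estimator* is a map $h:\mathcal X\to\Delta$, and $h(x,y)$ is the probability it assigns to $y$ at $x$. A *classifier* is an estimator whose values are point masses. The finite mixtures of a class $\mathcal H$ form $\mathrm{conv}(\mathcal H)$.

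Examples $(X,P)$ are drawn independently from a distribution $D$ on $\mathcal X\times\Delta$, and $R(f)=\mathbf E\|f(X)-P\|$. A learner may be randomized and may output any estimator. Define

$$\mathcal E_n=\inf_{\text{learners}}\ \sup_D\Big(\mathbf E R(\hat f)-\inf_{f\in\mathrm{conv}(\mathcal H)}R(f)\Big),$$

where $\hat f$ is trained on $n$ examples. We call $\mathrm{conv}(\mathcal H)$ *learnable* if $\mathcal E_n\to0$. We call $D$ *$\delta$-realizable* if some $f\in\mathrm{conv}(\mathcal H)$ has $\|f(X)-P\|\le\delta$ almost surely. The model of Gutfreund et al. is the case $P=p^X$. Our lower bounds hold in that case, except for the factor $\epsilon^{-2}$ in Theorem 9.

The characterization uses two assumptions.

**(S)** The quantity $\kappa(\tau)=\sup_{h,x}\sum_{y:\,h(x,y)<\tau}h(x,y)$ tends to $0$ as $\tau\to0$.

**(F)** The functions $(x,y)\mapsto h(x,y)$, $h\in\mathcal H$, have finite fat-shattering dimension at every positive scale.

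If every $h(x)$ has entropy at most $B$, then $\kappa(\tau)\le B/\ln(1/\tau)$, so (S) holds. Mixtures may have unbounded entropy. Assumption (F) is necessary for uniform convergence over the base class itself, because the loss of $h(x)$ against the point mass at $y$ is $1-h(x,y)$. For classifiers, (F) says that the *graph dimension* is finite. This is the VC dimension of the sets $\{(x,y):h(x,y)=1\}$.

Let $\mathcal N(s,\alpha)$ be the least number such that, on any set of at most $s$ pairs $(x,y)$, the class $\mathcal H$ has a sup-norm $\alpha$-cover by that many of its members. Under (F), $\ln\mathcal N(s,\alpha)=O(\log^2s)$ for each fixed $\alpha>0$ (Alon et al. 1997). For classifiers of graph dimension $d$, we have $\mathcal N(s,0)\le(s+1)^d$ (Sauer 1972). The notation $\tilde O$ hides factors polylogarithmic in its argument.

**Definition.** Let $0<\tau\le1$ and $m,K\ge1$. A *$\tau$-selection* on points $x_0,\dots,x_m$, not necessarily distinct, is a tuple $(y_0,\dots,y_m)$ such that some $h\in\mathcal H$ has $h(x_i,y_i)\ge\tau$ for all $i$. A random $\tau$-selection $(Y_0,\dots,Y_m)$ with finitely many values is *$K$-scattered* if

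$$\Pr[Y_i=y'\mid Y_j=y]<1/K$$

for all $i\ne j$, all $y'$, and all $y$ of positive probability. The class is *$(m,K)$-anchored at level $\tau$* if it has no $K$-scattered $\tau$-selection on $m+1$ points. It is *anchored at level $\tau$* if this holds for some $m$ and $K$.

For classifiers the level is irrelevant, and we take $\tau=1$.

**Lemma 1.** *Let $\mathcal H$ be $(m,K)$-anchored at level $\tau$, and let $\nu$ be a finitely supported measure on the $\tau$-selections on $m+1$ given points. If $\nu(Y_j=y,Y_i=y')\le c_j(y)$ for all $i\ne j$ and all $y,y'$, then $|\nu|\le K\sum_{j,y}c_j(y)$.*

*Proof.* If $\nu\ne0$, its normalization is not $K$-scattered. So for some $j,y,i,y'$,

$$0<\nu(Y_j=y)\le K\nu(Y_j=y,Y_i=y')\le Kc_j(y).$$

Delete all tuples with $Y_j=y$, and repeat until nothing remains. Each pair $(j,y)$ is used at most once. □

Here are four examples with classifiers.

- Every class with $k$ labels is $(1,k)$-anchored.
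- If each classifier takes at most $\ell$ values, then two of any $\ell+1$ labels coincide, so the class is $(\ell,(\ell+1)^2)$-anchored. This covers trees with $\ell$ leaves. A tree with finitely supported distributions at its leaves is a mixture of such classifiers, so it needs no entropy bound.
- A one-parameter family $x\mapsto g_x(\theta)$, where each $g_x$ is a polynomial of degree at most $K$ over a field, is $(1,K)$-anchored. Indeed, the label at $x$ is either constant or leaves at most $K$ values for $\theta$.
- The integer lines $x\mapsto u+vx$ are not anchored. Take $u,v$ uniform in $\{1,\dots,B\}$ and the points $0,\dots,m$. Two labels determine the line, and each point has at most $(m+1)B$ labels. Lemma 1 would give $1\le K(m+1)^2/B$, which fails for large $B$.

## The learning algorithm

The algorithm cuts each base hypothesis into a few pieces. Each piece has a short description once a single label, its anchor, is known. The training distributions then provide a prior over the anchors, and no coupling between different anchors has to be learned.

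Throughout this section, $\mathcal H$ is $(m,K)$-anchored at level $\tau$. Fix points $x_1,\dots,x_N$, where $N=2n$. An *atom* is a pair $a=(i,y)\in[N]\times\mathcal Y$, and $h(a)=h(x_i,y)$. Put

$$S_h=\{a:h(a)\ge\tau\},\qquad Q=N/\tau,\qquad B=(m+1)KN^{m+2}/\tau,\qquad M=QB+1.$$

Note that $|S_h|\le Q$. A *list system* assigns to each atom $a$ a set $\Lambda(a)$ of at most $M$ atoms, including $a$ itself. It is *good for $h$* if any $m+1$ distinct atoms of $S_h$ include two, $a\ne b$, with $b\in\Lambda(a)$.

**Lemma 2.** *There is a random list system that is good for each $h\in\mathcal H$ with probability at least $1-1/N$.*

*Proof.* First fix a finitely supported distribution $\mu$ on $\mathcal H$. Write $\mu(a)=\mu\{h:a\in S_h\}$ and $\mu(a,b)=\mu\{h:a,b\in S_h\}$. Set

$$\Lambda(a)=\{a\}\cup\{b:\mu(a,b)>\mu(a)/B\}.$$

Since $\sum_b\mu(a,b)\le Q\mu(a)$, this is a list system.

For each $h$ for which $\Lambda$ is not good, choose an ordered tuple of $m+1$ atoms witnessing this. Group these hypotheses by the indices $(i_0,\dots,i_m)$ of the tuple. The labels in one group define a measure to which Lemma 1 applies, with $c_j(y)=\mu((i_j,y))/B$. Since $\sum_y\mu((i_j,y))\le1/\tau$, the group has mass at most $K(m+1)/(\tau B)=N^{-m-2}$. There are $N^{m+1}$ groups, so the failure probability under $\mu$ is at most $1/N$.

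The minimax theorem now proves the lemma for every finite subclass of $\mathcal H$. List systems form a compact space in the product topology, and being good for $h$ depends on finitely many coordinates. Weak compactness of the probability measures on this space gives one distribution that works for all $h$. □

We always apply Lemma 2 to a uniformly permuted copy of the points and then undo the permutation. Consequently, for independent examples, the joint law of the examples and $\Lambda$ is invariant under permutations of the indices.

Fix an integer $r\ge1$ and $0\le\alpha\le\tau/2$ for which

$$G=r\,\mathcal N(M,\alpha)\,\mathcal N(4Q,\alpha)^r$$

is finite. A *piece* is a nonnegative function $g$ on atoms with $|g(i,\cdot)|\le1$ for every $i$.

**Lemma 3.** *Given $\Lambda$, each atom $a$ has a family $\mathcal G_a$ of at most $G$ pieces, with the following property. For every $h\in\mathcal H$ and every sequence $a_1,a_2,\dots$ of at most $r$ atoms, there are pieces $g_s\in\mathcal G_{a_s}$ and a function $0\le h'\le h$ such that $h'=h$ on $S_h\cap\bigcup_s\Lambda(a_s)$ and*

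$$\Big\|\sum_sg_s(i,\cdot)-h'(i,\cdot)\Big\|_1\le\frac{20r\alpha}{\tau^2}\qquad\text{for every }i.$$

*Proof.* Let $\psi$ equal $0$ on $[0,\tau/4]$ and $1$ on $[\tau/2,1]$, and be linear in between. Fix a smallest $\alpha$-cover $\mathcal C_a\subseteq\mathcal H$ on $\Lambda(a)$. For $v\in\mathcal C_a$, the support of $\psi(v)$ has at most $4/\tau$ atoms at each index. Fix a smallest $\alpha$-cover $\mathcal C'_v\subseteq\mathcal H$ on this support. Let $\mathcal G_a$ consist of the functions

$$w_0\cdot\Big(\psi(v)-\max_{1\le t<s}\psi(w_t)\Big)_+,\qquad v\in\mathcal C_a,\quad s\le r,\quad w_0,\dots,w_{s-1}\in\mathcal C'_v,$$

where an empty maximum is $0$. These are pieces, and there are at most $G$ of them.

Given $h$, choose $v_s\in\mathcal C_{a_s}$ within $\alpha$ of $h$ on $\Lambda(a_s)$. Then $\psi(v_s)=1$ on $S_h\cap\Lambda(a_s)$. Define

$$h'=h\cdot\max_s\psi(v_s)=\sum_sh\cdot\Big(\psi(v_s)-\max_{t<s}\psi(v_t)\Big)_+.$$

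To obtain $g_s$, replace $h,v_1,\dots,v_{s-1}$ in the $s$th term by their approximations in $\mathcal C'_{v_s}$. This changes at most $4/\tau$ entries at each index, each by at most $\alpha+4\alpha/\tau\le5\alpha/\tau$. □

The algorithm, `Anchormix`, appears in Figure 1.

```
Input: 2n-1 examples, a test point x, a step size λ in (0,1].
Initialize:
  Insert x at a uniformly random position T in {n+1,...,2n}.
  Draw Λ for x_1,...,x_2n (Lemma 2) and form the pieces (Lemma 3).
  For j ≤ n, each label y and each piece g of the atom (j,y), set
      w(j,y,g) := P_j(y) / (nG).
For t = n+1,...,T:
  1. z_t := Σ w(j,y,g) g(t,·).
  2. Obtain a distribution q_t by rescaling z_t if |z_t| > 1,
     and by adding the missing mass to a fixed label otherwise.
  3. If t = T, output q_t and stop.
  4. θ_t(y) := 1[|z_t| > 1] - 1[z_t(y) < P_t(y)].
  5. Multiply each w(j,y,g) by exp(-λ <θ_t, g(t,·)>).
```

Figure 1: `Anchormix`. The weights are not normalized, since one hypothesis is represented by several pieces.

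### Bounding the error of `Anchormix`

**Theorem 4.** *Let $\mathcal H$ be $(m,K)$-anchored at level $\tau$, and put*

$$\Gamma=1+r\ln\frac{n^2G}{\tau},\qquad\rho=\kappa(\tau)+\frac{20r\alpha}{\tau^2}+\frac4\tau e^{-r/(2m)}+\frac{2+3r\ln(Q+1)}{n}.$$

*(a) With $\lambda=\min\{1,\sqrt{\Gamma/(2n)}\}$, for every $D$,*

$$\mathbf ER(\hat f)\le\inf_{f\in\mathrm{conv}(\mathcal H)}R(f)+\rho+\sqrt{8\Gamma/n}.$$

*(b) Let $D$ be $\eta$-realizable and $0<\gamma\le1$. Take $\lambda=\gamma/4$, and skip the update whenever $\|q_t-P_t\|\le\eta+\gamma$. Then*

$$\Pr\big[\|\hat f(X)-P\|>\eta+\gamma\big]\le\frac{2\rho}{\gamma}+\frac{8\Gamma}{\gamma^2n},$$

*where the probability is over the sample, the test example and the learner's randomness.*

Part (b) is the kind of accuracy guarantee studied by Gutfreund et al. Neither bound involves $k$ or the size of the ensemble.

*Proof.* Consider running all rounds $t=n+1,\dots,2n$ on $2n$ independent examples. The loss on the test example has the same law as the loss in a uniformly random round. Fix $f=\sum_h\omega_hh\in\mathrm{conv}(\mathcal H)$.

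*Choosing anchors.* Call $(i,y)$ *visible* if $f(x_i,y)\le nP_i(y)$, and let $V_h$ be the set of visible atoms in $S_h$. For each $h$ in the mixture, start with the set $W$ of atoms of $V_h$ whose index is at most $n$. Choose an anchor $a\in W$ maximizing $|\Lambda(a)\cap W|$, and remove $\Lambda(a)$ from $W$. Repeat until $r$ anchors have been chosen or $W$ is empty.

Suppose $\Lambda$ is good for $h$. Join two atoms of $W$ if either belongs to the other's list. This graph has no independent set of size $m+1$, so by Turán's theorem its average degree is at least $|W|/m-1$. Hence some list contains at least $|W|/(2m)$ atoms of $W$. At most $Qe^{-r/(2m)}$ atoms therefore remain at the end.

For $A\subseteq V_h$, let $U(A)$ be the set of indices that carry an atom of $V_h$ outside $\bigcup_{a\in A}\Lambda(a)$. Write $U^-(A)$ and $U^+(A)$ for its parts in the first and second halves. Exchange the indices $i$ and $n+i$ with probability $1/2$, independently for each $i$. This preserves the law of the examples and lists. Since $(e^{1/3}+e^{-2/3})/2<1$, each fixed set of indices satisfies

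$$\mathbf E\exp\big((|U^+|-2|U^-|)/3\big)\le1$$

under these exchanges. There are at most $(Q+1)^r$ sets $A$ of size at most $r$, so

$$\mathbf E\max_{|A|\le r}\big(|U^+(A)|-2|U^-(A)|\big)\le3r\ln(Q+1).$$

Let $A_h$ be the chosen set of anchors. Since $\Lambda$ fails to be good for $h$ with probability at most $1/(2n)$,

$$\mathbf E|U^+(A_h)|\le2Qe^{-r/(2m)}+1+3r\ln(Q+1).\tag{1}$$

*A comparison vector.* Apply Lemma 3 to each $h$ and its anchors. Give each resulting anchor–piece pair weight $\omega_h$, and sum over $h$ to get a vector $u$. Then $|u|\le r$. The anchors of one hypothesis are distinct, visible and in $S_h$, so

$$u(j,y,g)\le f(x_j,y)/\tau\le nP_j(y)/\tau$$

whenever $u(j,y,g)>0$. Thus $u\le(n^2G/\tau)\,w$ for the initial weights $w$, which have total mass at most 1. It follows that the nonnegative quantity

$$\mathrm{KL}(u\|w)=\sum\big(u\ln(u/w)-u+w\big)$$

is initially at most $\Gamma$.

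Define the convex loss

$$\ell_t(z)=\sum_y(P_t(y)-z(y))_++(|z|-1)_+.$$

It is 1-Lipschitz in $\ell_1$, it has subgradient $\theta_t$ at $z_t$, and $\|q_t-P_t\|\le\ell_t(z_t)$.

The prediction $z_t^u$ made by $u$ is within $20r\alpha/\tau^2$, in $\ell_1$, of $f'_t=\sum_h\omega_hh'(t,\cdot)\le f(x_t)$. The invisible atoms at index $t$ have total $P_t$-mass at most $1/n$. On the visible ones, $f(x_t)-f'_t$ has mass at most $\kappa(\tau)+\sum_h\omega_h\mathbf 1[t\in U(A_h)]$. Hence

$$\ell_t(z_t^u)\le\|f(x_t)-P_t\|+e_t,\tag{2}$$

where

$$e_t=\frac1n+\kappa(\tau)+\frac{20r\alpha}{\tau^2}+\sum_h\omega_h\mathbf 1[t\in U(A_h)].$$

By (1), $\mathbf E\sum_{t>n}e_t\le n\rho$.

*The updates.* Put $c(j,y,g)=\langle\theta_t,g(t,\cdot)\rangle$, so that $c^2\le|g(t,\cdot)|\le1$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, an update changes $\mathrm{KL}(u\|w)$ by

$$\lambda\langle c,u\rangle+\sum w\,(e^{-\lambda c}-1)\le-\lambda\langle\theta_t,z_t-z_t^u\rangle+\lambda^2|z_t|\le-\lambda\big(\ell_t(z_t)-\ell_t(z_t^u)\big)+\lambda^2\big(1+\ell_t(z_t)\big).$$

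Also $(1-\lambda)\ell_t(z_t)-\lambda\ge\|q_t-P_t\|-2\lambda$. Summing over the set $I$ of rounds with an update, and using (2), gives

$$\sum_{t\in I}\big(\|q_t-P_t\|-\|f(x_t)-P_t\|-e_t-2\lambda\big)\le\Gamma/\lambda.$$

For (a), $I$ contains all $n$ rounds, so the expected excess risk is at most $\rho+2\lambda+\Gamma/(\lambda n)$. This gives the claim when $\lambda<1$, and the claim is trivial otherwise. For (b), take $f$ witnessing $\eta$-realizability. Then $|I|\gamma/2\le\sum_te_t+4\Gamma/\gamma$, and the probability in question is $\mathbf E|I|/n$. □

**Corollary 5.** *Let $\mathcal H$ be an $(m,K)$-anchored class of classifiers with graph dimension at most $d\ge1$. Then*

$$\tilde O\big(dm(m+\log K)/\epsilon^2\big)$$

*examples suffice for expected excess risk $\epsilon$. If $D$ is $\eta$-realizable, then $\tilde O\big(dm(m+\log K)/(\gamma^2\epsilon)\big)$ examples suffice for $\Pr[\|\hat f(X)-P\|>\eta+\gamma]\le\epsilon$.*

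*Proof.* Take $\tau=1$, $\alpha=0$ and $r=\lceil2m\ln(4n)\rceil$. Then $\kappa(1)=0$, and Sauer's lemma gives $\ln G=O(d(\log K+m\log^2n))$. So $\Gamma=O(dm(m+\log K)\log^3n)$ and $\rho=O(\Gamma/n)$. □

## Dimension-free learnability

### The characterization

**Theorem 6.** *Let $\mathcal H$ satisfy (S) and (F). Then $\mathrm{conv}(\mathcal H)$ is learnable if and only if $\mathcal H$ is anchored at every level $\tau>0$. If $\mathcal H$ is not anchored at level $\tau$, then $\mathcal E_n\ge\tau$ for every $n$.*

For classifiers of finite graph dimension, this and Corollary 5 give a dichotomy: either $\mathcal E_n=O(\sqrt{\log^3n/n})$, or $\mathcal E_n=1$ for all $n$.

The lower bound needs neither (S) nor (F). It rests on the following lemma, which uses a scattered selection to build mixtures whose values at different points can be chosen independently.

**Lemma 7.** *Let $m,L\ge2$, $0<\delta<1$ and $K\ge4m^3L^{3m}/\delta^2$. Suppose there is a $K$-scattered $\tau$-selection on $x_1,\dots,x_m$. Then there are distributions $p_{j,c}$, for $j\in[m]$ and $c\in[L]$, such that:*

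*(i) for each $j$, the supports of $p_{j,1},\dots,p_{j,L}$ are disjoint;*

*(ii) for each $\sigma\in[L]^m$, there are $f_\sigma\in\mathrm{conv}(\mathcal H)$ and distributions $\nu_{\sigma,j}$ with $f_\sigma(x_j)\ge\tau\nu_{\sigma,j}$ and $\|\nu_{\sigma,j}-p_{j,\sigma_j}\|\le\delta$ for all $j$.*

*Proof.* Let $\mu_j$ be the law of $Y_j$. All its probabilities are below $1/K$. Choose independent uniform colors $\chi_j(y)\in[L]$ for all $j$ and $y$. For fixed colors, define

$$b_{j,c}(y)=L\mu_j(y)\mathbf 1[\chi_j(y)=c],\qquad a_{\sigma,j}(y)=L^m\Pr[Y_j=y,\ \chi_i(Y_i)=\sigma_i\text{ for all }i].$$

Then $a_{\sigma,j}(y)=b_{j,\sigma_j}(y)Z$, where

$$Z=L^{m-1}\Pr[\chi_i(Y_i)=\sigma_i\text{ for all }i\ne j\mid Y_j=y].$$

As a function of the colors, $Z$ has mean 1 and is independent of $\chi_j$.

Take two independent copies of the selection conditioned on $Y_j=y$, and let $C$ count the coordinates $i\ne j$ at which they agree. Then $\mathbf EZ^2=\mathbf EL^C$ and $\Pr[C>0]\le m/K$. Hence $\mathrm{Var}\,Z\le mL^m/K$, and

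$$\mathbf E\|a_{\sigma,j}-b_{j,\sigma_j}\|_1\le\sqrt{mL^m/K}.$$

The mass $|b_{j,c}|$ has mean 1 and variance at most $L/K$. Summing over $j$ and $\sigma$, we find a coloring for which

$$\|a_{\sigma,j}-b_{j,\sigma_j}\|_1+\big||b_{j,\sigma_j}|-1\big|\le2mL^m\sqrt{mL^m/K}\le\delta$$

for all $j$ and $\sigma$. In particular, all these vectors are nonzero.

Let $p_{j,c}$ and $\nu_{\sigma,j}$ be the normalizations of $b_{j,c}$ and $a_{\sigma,j}$. The left side of the last display bounds $\|\nu_{\sigma,j}-p_{j,\sigma_j}\|$. Finally, choose a witnessing hypothesis for each value of the selection, and let $f_\sigma$ be their mean conditioned on the color pattern $\sigma$. Since $\nu_{\sigma,j}$ is the conditional law of $Y_j$ given that pattern, $f_\sigma(x_j)\ge\tau\nu_{\sigma,j}$. □

Suppose the points in Lemma 7 are distinct. Draw $\sigma$ uniformly, and let $D_\sigma$ be uniform on the examples $(x_j,p_{j,\sigma_j})$. With probability at least $1-n/m$, the test point $x_j$ is absent from a sample of size $n$. In that case $\sigma_j$ is uniform and independent of the prediction. By (i), every prediction then has expected loss at least $1-1/L$. Thus every learner satisfies

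$$\mathbf ER(\hat f)\ge1-n/m-1/L\tag{3}$$

for some $D_\sigma$.

*Proof of Theorem 6.* Suppose $\mathcal H$ is anchored at every level, and fix $\epsilon>0$. Choose $\tau$ with $\kappa(\tau)\le\epsilon$, and take $m,K$ for this level. Next choose $r$, and then $\alpha>0$, so that the third and second terms of $\rho$ are each at most $\epsilon$. None of these choices depends on $n$. Since $M$ is polynomial in $n$, (F) gives $\Gamma=O(\log^2n)$. Theorem 4 now gives $\limsup_n\mathcal E_n\le3\epsilon$.

Conversely, suppose $\mathcal H$ is not anchored at level $\tau$. Put $s=\lfloor1/\tau\rfloor+1$. If a point occurs $s$ times in a $\tau$-selection, two of its labels coincide. This is impossible for a $K$-scattered selection with $K\ge s^2$, since each pair coincides with probability below $1/K$. Passing to subtuples, we obtain $K$-scattered selections on $m$ *distinct* points for arbitrarily large $m$ and $K$.

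Apply Lemma 7. By (ii),

$$\sum_y\min\{f_\sigma(x_j,y),p_{j,\sigma_j}(y)\}\ge\tau(1-\delta),$$

so $R(f_\sigma)\le1-\tau(1-\delta)$ under $D_\sigma$. By (3), $\mathcal E_n\ge\tau(1-\delta)-n/m-1/L$. Let $m,L\to\infty$ and $\delta\to0$. □

### Weak learnability implies strong learnability

**Theorem 8.** *Let $\mathcal H$ be a class of classifiers with graph dimension at most $d\ge1$, and let $0<\beta,\delta<1$. Suppose a learner using $n_0\ge1$ examples has $\mathbf ER(\hat f)\le1-\beta$ on every $\delta$-realizable distribution. Then $\mathrm{conv}(\mathcal H)$ can be learned on all distributions to expected excess risk $\epsilon$ from*

$$\tilde O\left(\frac{d}{\epsilon^2}\cdot\frac{n_0}{\beta}\Big(\frac{n_0}{\beta}+\log\frac1\delta\Big)\right)$$

*examples.*

*Proof.* Put $m=\lceil3n_0/\beta\rceil$, $L=\lceil3/\beta\rceil$ and $K=4m^3L^{3m}/\delta^2$. Suppose there is a $K$-scattered selection on $m$ points. The points are distinct, since a classifier repeats its label at a repeated point. Lemma 7 with $\tau=1$ gives $f_\sigma(x_j)=\nu_{\sigma,j}$, so every $D_\sigma$ is $\delta$-realizable. But (3) forces risk at least $1-2\beta/3$, a contradiction.

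Hence $\mathcal H$ is $(m-1,K)$-anchored, with $\log K=O(m\log L+\log(1/\delta))$. Apply Corollary 5. □

### Optimality of the rate

**Theorem 9.** *Let $m\ge1$, let $d\ge2$ be even, and let $K=2^b$ for an integer $b\ge2$. There is an $(m,K)$-anchored class of classifiers, with graph dimension at most $d+2$, whose convex hull requires $\Omega(dm\log K/\epsilon^2)$ examples for sufficiently small excess risk $\epsilon$. Even on $0$-realizable distributions, risk below $1/4$ requires $\Omega(dm\log K)$ examples. For $m=1$, the class can be taken to have $K$ labels and graph dimension at most $d$.*

*Proof.* We begin with a fact about a random line $z(t)=u+tv$, where $u,v$ are independent and uniform in a finite field $\mathbb F$ of characteristic 2. Let $t_1,\dots,t_\ell\in\mathbb F$, with repetitions allowed and $|\mathbb F|\ge2^{2\ell}$. We can choose nonzero $\zeta_1,\dots,\zeta_\ell$ so that, for each $j$, the elements $\zeta_i(t_i-t_j)$ with $t_i\ne t_j$ are linearly independent over $\mathbb F_2$. Indeed, choosing them in turn excludes at most $1+(\ell-1)2^{\ell-1}$ values at each step.

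Now $z(t_i)=z(t_j)+(t_i-t_j)v$, and $v$ is independent of $z(t_j)$. The trace form is nondegenerate, so:

(∗) Given $z(t_j)$, the bits $\mathrm{Tr}(\zeta_iz(t_i))$ with $t_i\ne t_j$ are uniform and independent.

Put $\ell=\lfloor b/2\rfloor$ and take distinct $t_1,\dots,t_\ell\in\mathbb F_{2^b}$. The instances are the $W=m\ell d/2$ triples $(s,g,i)\in[m]\times[d/2]\times[\ell]$. Take distinct $e_1,\dots,e_m\in\mathbb F_{2^{2W}}$. A classifier consists of a line $A$ over $\mathbb F_{2^{2W}}$ and lines $z_1,\dots,z_{d/2}$ over $\mathbb F_{2^b}$. Its label at $(s,g,i)$ is

$$\big(A(e_s),\,z_g(t_i)\big).$$

Among any $m+1$ instances, two share $s$, and the label at one leaves at most $K$ possibilities for the other. So the class is $(m,K)$-anchored.

In a shattered set of instance–label pairs, one classifier agrees with every pair. Each pair also has a classifier that disagrees with that pair alone. Charge the pair to a line responsible for this disagreement. Since two values determine a line, each of the $1+d/2$ lines is charged at most twice. The graph dimension is therefore at most $d+2$.

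Choose coefficients $\zeta_i$ as above for the points $t_i$. Choose coefficients $\zeta'_{s,g,i}$ in the same way for the $W$ points $e_s$, listed with repetitions. Color the label at $(s,g,i)$ by

$$\mathrm{Tr}\big(\zeta'_{s,g,i}A(e_s)\big)+\mathrm{Tr}\big(\zeta_iz_g(t_i)\big).$$

Draw a uniform classifier and condition on its label at $(s,g,i)$. By (∗) and the independence of the lines $z_1,\dots,z_{d/2}$, the other colors with the same $s$ are uniform and independent. After conditioning also on all these lines, (∗) applied to $A$ shows that the remaining colors are uniform and independent.

Thus each label is independent of the vector of all other colors, and its own color is unbiased. Conditioning the classifier on a color pattern $\sigma\in\{0,1\}^W$ therefore gives a mixture whose value at instance $j$ is exactly the uniform distribution $p_{j,\sigma_j}$ on color class $\sigma_j$. The argument for (3) gives risk at least $1/4$ when $n\le W/2$.

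For the agnostic bound, let $P$ be a random choice between $p_{j,0}$ and $p_{j,1}$ at instance $j$. Some mixture attains the Bayes error of this binary problem. A prediction $q$ yields a binary prediction by drawing a label from $q$ and returning its color, and the error probability is at most $\|q-P\|$. The agnostic lower bound $\Omega(W/\epsilon^2)$ for $W$ shattered points (Anthony and Bartlett 1999, Theorem 5.2) now applies. For $m=1$, omit $A$ throughout. □

When $K<2^m$, a gap remains between the terms $m(m+\log K)$ in Corollary 5 and $m\log K$ in Theorem 9.

## Arbitrary classes of classifiers

Assumption (F) cannot be dropped from Theorem 6. For finite $a,A\subset\mathbb N$, let $h_{a,A}(x)$ be the label $(1,A)$ if $x\in A$, and the label $(0,a)$ otherwise. Each classifier takes at most two values, so the class is anchored.

Fix $\sigma\subseteq[m]$, draw $A\subseteq[m]$ uniformly, and set $a=A\triangle\sigma$. The resulting mixture has a value at $x\in[m]$ that depends only on whether $x\in\sigma$. The two possible values are at distance $1/2$. Since $m$ is arbitrary, the convex hull is not learnable.

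Configurations of this kind turn out to be the only obstruction when labels are sufficiently accurate. An *$(m,\gamma,\delta)$-cube* consists of points $x_1,\dots,x_m$ and distributions $p_{j,0},p_{j,1}$ with $\|p_{j,0}-p_{j,1}\|\ge\gamma$. We require that for each $\sigma\in\{0,1\}^m$, some $f\in\mathrm{conv}(\mathcal H)$ satisfies $\|f(x_j)-p_{j,\sigma_j}\|\le\delta$ for all $j$.

**Theorem 10.** *For every class $\mathcal H$ of classifiers, the following are equivalent.*

*(i) For every $\epsilon>0$, there are $n$, $\delta>0$ and a learner using $n$ examples with $\mathbf ER(\hat f)\le\epsilon$ on all $\delta$-realizable distributions.*

*(ii) For every $\gamma>0$, there are $m$ and $\delta>0$ for which no $(m,\gamma,\delta)$-cube exists.*

*Proof.* Assume (i), and take $\epsilon=\gamma/5$. We may decrease $\delta$ so that $4\delta<\gamma$. The points of a $(2n,\gamma,\delta)$-cube are then distinct. A uniformly random $\sigma$ forces expected risk at least $\gamma/4$, so no such cube exists.

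Now assume (ii). Fix $0<\gamma<1$, and take $m_1\ge2$ and $0<\delta_1<\gamma$ with no $(m_1,\gamma,\delta_1)$-cube. By Lemma 7 with $L=2$, the class is $(m,K)$-anchored for some $m,K$. Put

$$q=\lceil2m_1/\gamma\rceil,\qquad\xi=\gamma\delta_1/(q2^{q+1}).$$

Choose $t$, then $B$, then $0<\delta\le\delta_1/2$, so that

$$\frac m{t+1}+\frac{(t+1)^{m+1}(m+1)K}{B}+(2tB+1)\delta\le\frac\xi4.\tag{4}$$

Let $b=\lceil4tB/\xi^2\rceil$ and $N=t+bq+1$.

Fix $x_1,\dots,x_N$. Consider any finitely supported random pair $(f,p)$, with $f\in\mathrm{conv}(\mathcal H)$, $p\in\Delta^N$ and $\|f(x_j)-p_j\|\le\delta$ for all $j$. Reveal the $p_j$ in an independent uniform order. Let $\mathcal F_s$ be generated by the order and the first $s$ values, and let $i$ be the last index. We claim that for some $s<N$,

$$\mathbf E\big\|p_i-\mathbf E[p_i\mid\mathcal F_s]\big\|\le2\gamma.\tag{5}$$

*An envelope.* Draw a classifier from the mixture $f$, and let $Y_j$ be its label at $x_j$. Using the overall law of this classifier, define

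$$\Lambda_{jl}(y)=\{y':\Pr[Y_l=y'\mid Y_j=y]>1/B\}.$$

Say that $j$ *lists* $l$ if $Y_l\in\Lambda_{jl}(Y_j)$. By Lemma 1, the probability that none of $m+1$ given indices lists another is at most $(m+1)K/B$.

Consider the first $t$ indices together with $i$. Except with probability $(t+1)^{m+1}(m+1)K/B$, at most $m$ of them are listed by none of the others. By symmetry, the first two terms of (4) bound the probability that $i$ is unlisted. Define

$$\nu=\sum_{j\text{ among the first }t}\ \sum_yp_j(y)\,\mathbf 1_{\Lambda_{ji}(y)}.$$

This vector is $\mathcal F_t$-measurable and has mass at most $tB$. Replacing each $p_j$ by $f(x_j)$ changes it by at most $2tB\delta$ in $\ell_1$, and gives a vector that dominates the listed part of $f(x_i)$. Hence (4) gives $\mathbf E|(p_i-\nu)_+|\le\xi/4$.

*Stabilization.* Let $Z=\min(p_i,\nu)$, coordinatewise. On the support of $\nu$, use the Hilbert norm $\|z\|_\nu^2=\sum_yz(y)^2/\nu(y)$. Then $\|Z\|_\nu\le1$ and $\|z\|_1\le\sqrt{tB}\,\|z\|_\nu$. The martingale $\mathbf E[Z\mid\mathcal F_s]$, $s\ge t$, has orthogonal increments. So in one of $b$ consecutive blocks of $q$ steps, its expected squared increment is at most $1/b$. For the first step $s$ of that block,

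$$\mathbf E\big\|\mathbf E[p_i\mid\mathcal F_{s+q}]-\mathbf E[p_i\mid\mathcal F_s]\big\|_1\le\sqrt{tB/b}+\xi/2\le\xi.$$

Let $J$ be the indices revealed in this block, and put $\bar p_j=\mathbf E[p_j\mid\mathcal F_s]$. By symmetry and Jensen's inequality,

$$\mathbf E\big\|\mathbf E[p_j\mid\mathcal F_s,p_A]-\bar p_j\big\|_1\le\xi\qquad(j\in J,\ A\subseteq J\setminus\{j\}),$$

where $j$ and $A$ are specified by their positions in the block. By Markov's inequality, with probability at least $1-\gamma/2$, all these $\ell_1$ distances are at most $\delta_1$.

Suppose (5) fails. Then each position $j\in J$ has $\Pr[\|p_j-\bar p_j\|\ge\gamma]>\gamma$. So with probability greater than $\gamma/2$, at least $\gamma q/2\ge m_1$ indices of $J$ have this gap. Fix an outcome where both events occur.

For $A\subseteq J$, the mixture $\mathbf E[f\mid\mathcal F_s,p_A]$ is within $\delta$ of $p_j$ at $x_j$ for $j\in A$. It is within $\delta+\delta_1/2\le\delta_1$ of $\bar p_j$ for $j\in J\setminus A$. These mixtures form an $(m_1,\gamma,\delta_1)$-cube, a contradiction. This proves (5).

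*The learner.* For fixed points, a strategy assigns a subprobability vector $z$ to each index and each tuple of the other $N-1$ distributions. Strategies form a compact convex set in the product topology. Their average leave-one-out loss, measured by $\sum_y(p_i(y)-z(y))_+$, is continuous and convex.

By (5), after averaging over the order, every finitely supported prior admits a strategy with loss at most $2\gamma$. The minimax theorem and compactness give one strategy with this guarantee for every label sequence within $\delta$ of a mixture. Completing $z$ to a distribution does not increase its loss.

Apply this strategy to $N-1$ examples and the test point, arranged in random order. For measurability, first round the distributions to a fixed countable dense set, moving each by at most $\delta/2$. On $(\delta/2)$-realizable data, the expected risk is at most $2\gamma+\delta/2\le3\gamma$. □
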